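# How Many Expert Pairs Reproduce an Optimal Matching of Any Size? A Sharp Rate and a Threshold at Propensity One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert matches $n$ treated units to distinct controls by minimizing a total distance whose covariate weights are unknown and may vary with the covariates. We ask how accurately an algorithm trained on these pairs can reproduce the expert's matching in a new, arbitrarily large study. If the propensity score is bounded below one half, the minimax proportion of wrong pairs has exact order $n^{-s/(s+p)}$ for $p$ covariates and weights of smoothness $s$. It has order $1/n$ for constant weights. These rates do not depend on the size of the new study, and unmatched observations cannot improve them. If the propensity score exceeds one half on a set of positive measure, no finite training set suffices for varying weights. The proof rests on a locality theorem for optimal matching of random points: with any fixed local surplus of controls, removing one control starts a chain of reassignments whose radius has a stretched exponential tail. Consequently, the proportion of pairs on which two experts disagree is linear in the distance between their weights.

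*Keywords and phrases:* optimal matching, distance metric learning, matching accuracy, minimax rate, locality.

## 1. Introduction.

To evaluate a public health intervention, one often pairs each treated community with a similar untreated one. Similarity depends on how the baseline covariates are weighted. Domain experts may know suitable weights implicitly, but they can match only a small study by hand.

Zhang, Shi and Huang (2024) proposed learning a weighted distance from the expert's pairs and using it to match a much larger pool. They judge a method by its *matching accuracy*, the proportion of its pairs that the expert would also have formed. Their theorem shows that an estimated weight vector is within $O_p(n^{-1/2})$ of the same estimate computed from more pairs. Accuracy itself, weights that depend on other covariates, and the value of unmatched data are examined only empirically.

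Accurate weights need not give an accurate one-to-one matching. A treated unit that changes its control may displace a second unit, which displaces a third. In a large pool, even a tiny error in the weights starts many such chains. Whether a small expert sample can serve a large study depends on how far they travel.

We show that the chains are short whenever controls locally outnumber treated units by a fixed factor, however close to one. This yields the minimax matching accuracy, uniformly in the size of the new study. We also show that uniform accuracy is impossible once treated units outnumber controls in some region.

## 2. Method.

Covariates lie in $\Omega=[0,1]^p$, with $p\ge2$. Fix $L>p$. Matrix norms are operator norms.

ASSUMPTION 1. *A study of size $n$ consists of treated units $x_1,\dots,x_n$ with density $\mu$ and controls $y_1,\dots,y_m$ with density $\nu$, all independent. Here $m=\lceil\kappa n\rceil$, $1\le\kappa\le L$ and $1/L\le\mu,\nu\le L$.*

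The propensity score is $e=\mu/(\mu+\kappa\nu)$. The expert uses the distance
$$c_A(x,y)=(x-y)^TA(x)(x-y).$$
The expert's matching $\pi_A$ is the injection $\pi$ that minimizes $\sum_i c_A(x_i,y_{\pi(i)})$, as in Rosenbaum (1989).

Let $\mathcal A_1$ consist of the $L$-Lipschitz symmetric matrix fields with $A(x)\succeq I/L$ and $\operatorname{tr}A(x)=1$. Thus the weights are positive and sum to one at each point. For $1<s<\infty$, let $\mathcal A_s\subset\mathcal A_1$ consist of the fields whose derivatives of order $k=\lceil s\rceil-1$ are Hölder with exponent $s-k$ and constant $L$. Let $\mathcal A_\infty$ consist of the constant fields in $\mathcal A_1$. Constant diagonal fields give weighted Euclidean distances, and varying fields allow interactions.

### 2.1. *Distance Metric Learning and Stability.*

Xing et al. (2002) learn a quadratic distance from similarity labels, and Parikh, Rudin and Volfovsky (2022) learn a matching distance from outcomes. Fox (2018) estimates a matching surplus from inequalities implied by the observed pairs. Peyré, Poon and Tron (2026) prove identifiability and stability of a bilinear cost from a population transport plan. These results do not bound the number of individual pairs that change in a new optimal matching.

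Chatterjee and Ray (2024) study the effect of resampling one input in several random optimization problems, including assignment with independent costs. They show that most of the resulting optimizers lie in boundedly many small balls of the normalized Hamming distance. Uniqueness or locality is known for matchings with independent weights on lattices (Krishnan and Ray, 2024) and on tree-like graphs (Kang and Liu, 2026; Jing, Lam and Sen, 2026). In covariate matching, one edge cost cannot be varied independently of the others. We know of no earlier locality theorem for this model that covers every surplus of controls.

Sävje (2022) showed that propensity scores above one half can make matching without replacement inconsistent for the treatment effect. The same value turns out to govern whether the expert can be imitated.

### 2.2. *Proposed Method.*

The training data are a study of size $n$ and its matching $\pi_A$. An optimal matching never leaves unused a control that some treated unit would prefer. We therefore take any measurable choice of $\hat A\in\mathcal A_s$ satisfying
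$$c_{\hat A}(x_i,y_{\pi_A(i)})\le c_{\hat A}(x_i,y_j)\qquad\text{for all }i\text{ and all unused controls }j.\tag{1}$$
This is a convex feasibility problem, and $A$ is one solution. A new study is then matched by $\pi_{\hat A}$.

### 2.3. *Asymptotic Property of the Matching Accuracy.*

A *procedure* receives the training data and the covariates of an independent study of size $N$. It returns a matching $\hat\pi$ of the new study. It may be randomized and may know $\mu$ and $\nu$. Define
$$\mathcal R_s(n,N)=\inf_{\hat\pi}\ \sup_{A\in\mathcal A_s}\ \frac1N\,\mathbb E\,\#\{i\le N:\hat\pi(i)\ne\pi_A(i)\}.$$
Put $\epsilon_n=n^{-s/(s+p)}$, with $\epsilon_n=1/n$ when $s=\infty$.

ASSUMPTION 2. *For some $\eta>0$, $e\le\frac12-\eta$ almost everywhere.*

THEOREM 2.1. *Let Assumption 1 hold and let $1\le s\le\infty$.*

*(i) Under Assumption 2 there are positive $a,C,n_0$, depending only on $p,L,\eta,s$, such that*
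$$a\,\epsilon_n\le\mathcal R_s(n,N)\le C\,\epsilon_n\qquad\text{for all }N\ge n\ge n_0.$$
*The method of Section 2.2 attains the upper bound.*

*(ii) If $e>\frac12$ on a set of positive measure and $s<\infty$, then for every $n$,*
$$\liminf_{N\to\infty}\mathcal R_s(n,N)\ge\frac12\int_\Omega(\mu-\kappa\nu)_+>0.$$

Under Assumption 2, accuracy $1-\epsilon$ thus takes on the order of $\epsilon^{-1-p/s}$ expert pairs, however large the new study is. The exponent is the one familiar from noiseless boundary estimation (Korostelev and Tsybakov, 1993). All proofs appear in the Appendix.

### 2.4. *Self-taught Learning.*

The lower bound in (i) covers procedures that see the whole new pool and can simulate unlimited unmatched data. Self-taught learning, or any other semi-supervised scheme, can therefore improve the worst-case error of (1) by at most a constant factor.

## 3. Results.

### 3.1. *When Controls Are in Surplus.*

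Let Assumptions 1 and 2 hold and let $n\ge n_0$. Let $h$ be the power of $1/2$ with $h\le n^{-1/p}<2h$. This is the typical spacing between units.

If a used control $y_j$ is removed and the study is rematched, its treated unit moves to another control. That control's treated unit then moves, and so on, until a previously unused control is taken. We call this sequence of controls the *chain* of $j$. Let $\rho_j$ be its greatest distance from $y_j$, with $\rho_j=0$ if $y_j$ is unused.

THEOREM 3.1 (Locality). *For all $A\in\mathcal A_1$, $y\in\Omega$ and $r>0$,*
$$P(\rho_1>rh\mid y_1=y)\le C\exp(-ar^{1/8}).$$

The proof cuts a long chain short. It deletes boundedly many pairs and inserts one control, placed so that the shortened chain has exactly the same cost as the original. A change of variables shows that this loses only a constant factor in probability. Local modification is a standard idea in percolation (Burton and Keane, 1989). Preserving the cost exactly allows us to use it even when the optimum is nearly tied.

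THEOREM 3.2 (Linear response). *Let $A,A'\in\mathcal A_1$, $\delta(x)=|A(x)-A'(x)|$ and $\mathcal I=\{i:\pi_A(i)\ne\pi_{A'}(i)\}$.*

*(a) With $Q$ ranging over the dyadic cubes of side $h$,*
$$\mathbb E\sum_{i\in\mathcal I}\Big(1+\frac{|y_{\pi_A(i)}-y_{\pi_{A'}(i)}|}{h}\Big)\le C\sum_Q\max_Q\delta+\frac Cn .$$

*(b) For every $x\in\Omega$, $P(1\in\mathcal I\mid x_1=x)\ge a\,\delta(x)$.*

In particular, the expected proportion of differing pairs lies between $a\int\delta$ and $C\int\delta+Ch$.

The bound carries over to the estimated effect. Let $\hat\theta(\pi)$ be the mean within-pair outcome difference in the new study. Suppose that each control outcome is an $L$-Lipschitz function of the covariates plus noise. Given all covariates of both studies, let the noise terms be centered and uncorrelated, with variances at most $L$.

COROLLARY 3.3. *For $A\in\mathcal A_s$ and $N\ge n\ge n_0$,*
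$$\mathbb E\,|\hat\theta(\pi_{\hat A})-\hat\theta(\pi_A)|\le C\big(\epsilon_n^{1/2}N^{-1/2}+\epsilon_nN^{-1/p}\big).$$

### 3.2. *When They Are Not.*

Where $e>1/2$, some treated units must be matched over distances that do not shrink with $N$. An arbitrarily small generic change of the weights moves almost all of their destinations. This is the reason for Theorem 2.1(ii).

We do not settle the boundary case $\operatorname{ess\,sup}e=1/2$, and we do not track the dependence of the constants on $p$ and $\eta$. Experts who make errors and singular weight matrices are outside the model.

## Appendix.

### A.1. *Conventions and Prices.*

Assumption 2 is in force until Section A.7. It gives $\kappa\nu\ge(1+4\eta)\mu$. The constants $a,C>0$ may change between lines, and $n$ is large.

**Scaling.** In Sections A.1–A.5, lengths are measured in units of $h$. Then $\Omega$ has side $1/h$, each unit has density between $a/n$ and $C/n$, and $A$ is $Lh$-Lipschitz. We also consider sample sizes $(n',m')$ that differ from $(n,m)$ by at most $\sqrt n$, keeping the same $h$, and write $P_{n',m'}$ for their law.

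Write $c=c_A$, so that $|x-y|^2/L\le c(x,y)\le|x-y|^2$. We have
$$c(x,y')-c(x,y)=(y-y')^TA(x)(2x-y-y').$$
Let $\partial$ denote the derivative in $x$ along the unit vector in the direction of $y-y'$. Wherever this derivative exists,
$$\partial\,[c(x,y')-c(x,y)]\ge|y-y'|/L\qquad\text{if }|x-y|,|x-y'|\le h^{-1/2}.\tag{2}$$

**Uniqueness.** Two different matchings treat some control differently. If the $x_i$ are distinct, their cost difference is a nonconstant polynomial in that control's position. Hence, for fixed $A$, almost surely every substudy with enough controls has a unique optimal matching.

Write $\mathrm{OPT}(\omega)$ for the optimal cost of a study $\omega$. The optimal matchings of $\omega$ and $\omega-y_j$ differ only along an alternating path starting at $y_j$. Indeed, any other component of their difference could be switched in either matching, contradicting uniqueness. This path is the chain of $j$.

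**Prices.** By linear programming duality, a matching $\pi$ is optimal if and only if it has *prices*. These are numbers $u_i$ and $v_j\ge0$ such that
$$u_i\le c(x_i,y_j)+v_j\qquad\text{for all }i,j,\tag{3}$$
with equality on the pairs of $\pi$, and with $v_j=0$ for unused controls. In that case $\mathrm{OPT}=\sum u_i-\sum v_j$. Prices remain valid when pairs or unused controls are deleted.

One valid choice is
$$v_j=K_j(\omega):=\mathrm{OPT}(\omega-y_j)-\mathrm{OPT}(\omega)$$
(Leonard, 1983). To see this, give the arc $\pi(i)\to l$ the length $c(x_i,y_l)-c(x_i,y_{\pi(i)})$. There are no negative cycles, and $K_j$ is the shortest distance from $j$ to an unused control. The triangle inequality gives (3), and equality holds along every chain.

The *reach* of treated unit $i$ is $U_i=\{y\in\Omega:c(x_i,y)\le u_i\}$. It contains $x_i$ and every control for which (3) is an equality. Moreover,
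$$\Omega\cap B(x_i,\sqrt{u_i})\subset U_i\subset B(x_i,\sqrt{Lu_i}).$$

### A.2. *Regular Points.*

Let $w_0$ be a large power of two. In this section $a$ and $C$ do not depend on $w_0$. Afterwards $w_0$ is fixed, and they may.

A *cell* is a dyadic cube of side $w\ge w_0$, intersected with $\Omega$. It is *bad* if either of the following holds:

- it has fewer than $1+\eta$ times as many controls as treated units;
- it has more than $C_0w^p$ units, where $C_0$ is twice an upper bound on the expected number of units per unit volume.

The cell $\Omega$ is never bad. For disjoint cells of sides $w_1,\dots,w_k$,
$$P(\text{all are bad})\le\exp\Big(-a\sum_tw_t^p\Big).\tag{4}$$
Indeed, some subfamily with at least half the total volume is bad for a common reason, and then its union is bad for that reason. Apply Chernoff's bound to the union and sum over the at most $2^k$ subfamilies.

The same proof applies when the positions of up to three units are fixed. It also applies when the other treated units are conditioned to avoid a ball of bounded radius, since this multiplies their density by at most $1+o(1)$.

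The *halo* of a bad cell is the closed ball of radius $100w^4$ about its center. A point of $\Omega$ is *regular* if it lies in no halo. Regularity does not depend on $A$. Put $b=\sqrt L\,w_0^2$.

LEMMA A.1. *For every $A\in\mathcal A_1$ and all prices, if $u_i>w_0^4$, there is a bad cell of some side $w$ within distance $48w^4$ of $x_i$, with $u_i\le16w^4$. Consequently, there is a constant $k_0$ such that at every regular point $o$:*

*(R1) if $B(x_i,\sqrt{Lu_i})$ meets $B(o,20b)$, then $\sqrt{Lu_i}\le b$;*

*(R2) $B(o,20b)$ contains at most $k_0$ units.*

PROOF. Start from pair $i$. If the current treated price is $u$, and another pair has treated price above $2u$ and its control within distance $u$ of the current control, move to that pair. The process stops at a pair $(x^*,y^*)$ with treated price $u\ge u_i$.

Summing a geometric series gives $|y^*-y_{\pi(i)}|\le u$, and hence $|y^*-x_i|\le2u$. Every pair whose control is within $u$ of $y^*$ has length at most $\sqrt{2Lu}$.

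Choose the power of two $w$ with $w^4\le u<16w^4$. Suppose that no cell of side $w$ within distance $u$ of $y^*$ is bad. Let $S_0=\{x^*\}$. Let $S_{k+1}$ consist of the partners of all controls in the cells of side $w$ that meet $S_k$.

We claim that, for $k\le w$, the units of $S_k$ have prices at least $u-kpw^2>0$ and lie within $C(k+1)w^2\le u/2$ of $y^*$. For the induction step, (3) shows that a control sharing a cell with a unit of $S_k$ has price at least $u-(k+1)pw^2>0$. It is therefore used. Its partner has at least the same price and lies within $\sqrt{2Lu}\le Cw^2$ of it.

The cells involved are not bad, so $|S_{k+1}|\ge(1+\eta)|S_k|$. Thus
$$(1+\eta)^w\le|S_w|\le Cw^{4p},$$
which is false for large $w_0$. This proves the first assertion.

If $u_i>w_0^4$, the halo of the cell just found contains $B(x_i,\sqrt{Lu_i}+20b)$. This gives (R1). No cell of side $w_0$ meeting $B(o,20b)$ is bad, which gives (R2). □

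LEMMA A.2. *For large $w_0$, the following hold whenever (4) does.*

*(a) A given point is regular with probability at least $3/4$.*

*(b) The probability that a connected set of nonregular points with diameter at least $D$ meets a given unit ball is at most $C\exp(-aD^{1/4})$.*

*(c) In a given cube of volume $M\ge1$, at least half the volume is regular, except with probability $C\exp(-aM^{1/(4p+1)})$.*

PROOF. (a) The failure probability is at most $\sum_{w\ge w_0}Cw^{4p}e^{-aw^p}$.

(b) Nested cells have nested halos. It therefore suffices to consider maximal bad cells, which are disjoint. The event yields a sequence of distinct such cells in which the first halo meets the unit ball, consecutive halos intersect, and $\sum_t200w_t^4\ge D/2$.

For given sides there are at most $\prod_tCw_t^{8p}$ such sequences. Also $\sum_tw_t^p\ge(\sum_tw_t^4)^{1/4}\ge aD^{1/4}$. Splitting the exponent in (4) into halves bounds the probability by
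$$e^{-aD^{1/4}}\sum_{k\ge1}\Big(\sum_{w\ge w_0}Cw^{8p}e^{-aw^p}\Big)^k.$$
The series is bounded for large $w_0$.

(c) At most $C(M+w^{4p})$ cells of side $w$ can have halos meeting the cube. Put $k_w=\lceil Mw^{-4p-1}\rceil$. If fewer than $k_w$ of these cells are bad for every $w$, the halos cover volume at most $\sum_wCM/w\le M/2$.

By (4), the failure probability at side $w$ is at most $(Cw^{4p+1}e^{-aw^p})^{k_w}$. Now use $k_ww^p\ge\max(w,M^{1/(4p+1)})$ and sum over $w$. □

### A.3. *Proof of Theorem 3.1.*

All probabilities here are conditional on $y_1$. We join the successive controls of its chain by segments.

LEMMA A.3 (Cutting a chain). *Let $S$ be an open set not containing $y_1$. Let $\mathcal E_S$ be the event that the chain of $y_1$ passes through a regular point $o$ with $B(o,10b)\subset S$, and later leaves this ball. Then*
$$P_{n',m'}(\mathcal E_S)\le C\sum_{k=2}^{k_0}P_{n'-k,\,m'-k+1}(\text{the chain of }y_1\text{ ends in }S).$$

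PROOF. Take $\omega\in\mathcal E_S$ and use the prices $v_j=K_j(\omega)$. Write the chain as $y_{(0)}=y_1,y_{(1)},\dots$, where treated unit $x_{(r)}$ moves from $y_{(r)}$ to $y_{(r+1)}$. Both controls lie in the reach of $x_{(r)}$. By (R1), any step that touches $B(o,10b)$ has length at most $2b$.

*Step 1: deletion.* By (R1), the unit whose step passes through $o$ lies within $b$ of $o$. Let $t$ be the first index with $|x_{(t)}-o|\le2b$. Then $|y_{(t)}-o|\le3b$, so $t\ge1$. Call the pairs $(x_{(r)},y_{(r)})$ with $r<t$ *early*.

Delete every pair that is not early and whose reach meets $B(o,10b)$. Call the remaining study $\omega_0$. It still contains $y_1$. The deleted units lie within $12b$ of $o$, so the number $k$ of deleted pairs is at most $k_0$.

Follow the chain forward from $y_{(t)}$ until it first leaves $B(o,5b)$. It covers distance at least $2b$ in at most $k_0$ steps. Hence some unit $\bar x$ moves from $\bar y$ to $\bar y'$ with
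$$|\bar y-\bar y'|\ge2b/k_0.$$
Both controls lie within $7b$ of $o$. Neither ends the chain, because the chain later leaves $B(o,10b)$. Thus $\bar x,\bar y,\bar y'$ are all deleted, and $k\ge2$.

*Step 2: an exposed surface.* Let $Z$ be the union of the early reaches. By (R1) and the choice of $t$, it misses $B(o,b)$.

Now follow the chain backward from $y_{(t)}$ until it first leaves $B(o,5b)$. As before, some early unit makes a step of length at least $2b/k_0$. Its reach lies in $B(o,7b)$ and has volume at least $a$.

So both $Z$ and its complement occupy volume at least $a$ in the convex set $\Omega\cap B(o,10b)$. By the relative isoperimetric inequality, $\partial Z$ has surface area at least $a$ in the interior of this set. At most $k_0$ reaches contribute to it.

Consequently there are an early unit $x_i$ and a surface $\Sigma\subset S\cap\Omega\cap B(x_i,b)$, of area at least a constant $a_1>0$, such that for all $y\in\Sigma$,
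$$c(x_i,y)=u_i,\qquad c(x_{i'},y)\ge u_{i'}\quad\text{for every treated unit }i'\text{ of }\omega_0.\tag{5}$$

*Step 3: insertion.* Add a control at $y\in\Sigma$ with price zero, and keep the other prices. By (5), the inherited matching is optimal for $\omega_0+y$ and leaves $y$ unused.

In $\omega_0+y-y_1$, follow the old chain up to $x_i$ and assign $x_i$ to $y$. Every pair satisfies (3) with equality, and every unused control has price zero. This matching is therefore optimal too. The two optimal costs differ by $v_1=K_1(\omega)$. Hence
$$c(x_i,y)+d_i=K_1(\omega),\qquad d_i:=\mathrm{OPT}(\omega_0-y_1-x_i)-\mathrm{OPT}(\omega_0).\tag{6}$$

*Step 4: change of variables.* For an arbitrary study $\omega_0$ and treated unit $i$, let $W_i$ be the set of $y\in S\cap\Omega\cap B(x_i,b)$ with these two properties:

- some optimal matching of $\omega_0+y$ leaves $y$ unused;
- some optimal matching of $\omega_0+y-y_1$ assigns $y$ to $x_i$.

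Let $J_i$ be the set of real $z$ for which $\{y\in W_i:c(x_i,y)+d_i=z\}$ has area at least $a_1$. Both $W_i$ and $J_i$ depend only on $\omega_0$. The gradient of $c(x_i,\cdot)$ is bounded on $W_i$, so the coarea formula gives $|J_i|\le C|W_i|$.

Steps 2 and 3 show that $K_1(\omega)\in J_i$ for some $i$ such that all deleted units lie within $23b$ of $x_i$. On the other hand,
$$K_1(\omega)=c(\bar x,\bar y')-c(\bar x,\bar y)+\mathrm{OPT}(\omega-y_1-\bar x-\bar y')-\mathrm{OPT}(\omega-\bar x-\bar y).\tag{7}$$
The last two terms do not depend on the position of $\bar x$. By (2), the right side increases at rate at least $a$ as $\bar x$ moves in the direction of $\bar y-\bar y'$. With the other units fixed, the positions $\bar x\in B(x_i,23b)$ that put it in $J_i$ thus have volume at most $C|J_i|$. The other deleted units range over a set of bounded volume.

There are at most $(n'm')^k$ ordered choices of labels for the deleted pairs, listing the pairs of $\bar y$ and $\bar y'$ first. The joint density of the deleted units is at most $(C/n)^{2k}$. A union bound gives
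$$P_{n',m'}(\mathcal E_S)\le C\sum_{k=2}^{k_0}\mathbb E_{n'-k,\,m'-k}\sum_i|W_i|.$$

Finally, consider a study with one more control. By uniqueness, for almost every $(\omega_0,y)$ with $y\in W_i$, the chain in $\omega_0+y$ ends with $x_i$ moving to $y$. These events are disjoint for different $i$ and for the $m'-k$ possible labels of $y$. The density of $y$ is at least $a/n$, so
$$P_{n'-k,\,m'-k+1}(\text{the chain ends in }S)\ge a\,\mathbb E_{n'-k,\,m'-k}\sum_i|W_i|.\qquad\square$$

We now prove the theorem. Put $q_{n',m'}(r)=P_{n',m'}(\rho_1>r)$. For integers $G\ge1$ and $D\ge20b$, divide the region $r<|y-y_1|<r+3GD$ into $G$ open shells of width $3D$.

A chain with $\rho_1>r+3GD$ crosses the middle third of every shell on its way out. By Lemma A.2(b), each crossing contains a regular point, except on an event of probability at most $C(r+3GD)^pe^{-aD^{1/4}}$. Outside that event, $\mathcal E_S$ holds for all $G$ shells $S$.

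A chain ends in at most one shell. Summing Lemma A.3 over the shells therefore gives
$$q_{n',m'}(r+3GD)\le\frac CG\max_{2\le k\le k_0}q_{n'-k,\,m'-k+1}(r)+C(r+3GD)^pe^{-aD^{1/4}}.$$
Fix $G$ so that the first coefficient is at most $1/2$. Iterating $D$ times yields
$$q_{n,m}(3GD^2)\le2^{-D}+CD^{2p}e^{-aD^{1/4}}.$$

Only $3GD^2\le\operatorname{diam}\Omega$ needs to be considered. In that range the sample sizes change by at most $k_0D\le Cn^{1/4}$ during the iteration, so they remain admissible. This proves Theorem 3.1. The same argument applies with $n-1$ treated units. □

### A.4. *Proof of Theorem 3.2.*

**Part (a).** We interpolate between the two fields and count changes of the optimum by a Kac–Rice argument. Counting along a line of objectives is also the idea behind shadow-vertex analysis (Borgwardt, 1987).

Put $A_t=A+t(A'-A)\in\mathcal A_1$. Define a metric on matchings by
$$d(\pi,\pi')=\sum_{i:\pi(i)\ne\pi'(i)}\big(1+|y_{\pi(i)}-y_{\pi'(i)}|\big).$$
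By (4), except with probability $Cn\exp(-an^{1/8})$, no cell of side at least $h^{-1/8}$ is bad. Lemma A.1 then shows that all optimal pairs, for all $t$, have length below $h^{-1/2}$. The exceptional event contributes at most $C/n$ to $\mathbb E\,d(\pi_A,\pi_{A'})$.

For fixed $\pi,\pi'$, write their cost difference under $A_t$ as $\Phi+tF$. Where $F\ne0$, put $\tau=-\Phi/F$. Let $\mathcal B_{\pi\pi'}$ be the event that $F\ne0$, $0<\tau<1$, both matchings are optimal for $A_\tau$, and all their pairs have length below $h^{-1/2}$.

The optimal cost is piecewise linear in $t$. Choosing one optimal matching on each piece shows that, outside the exceptional event,
$$d(\pi_A,\pi_{A'})\le\sum_{\pi,\pi'}1_{\mathcal B_{\pi\pi'}}\,d(\pi,\pi').\tag{8}$$

Suppose that $j=\pi(i)\ne l=\pi'(i)$. Put $r_i=\max(|x_i-y_j|,|x_i-y_l|)$, and let $\partial_i$ be the derivative in $x_i$ in the direction of $y_j-y_l$. Unit $i$ contributes at most $2\delta(x_i)r_i|y_j-y_l|$ to $|F|$. By (2), almost everywhere on $\mathcal B_{\pi\pi'}$ we have $|\partial_i\tau|\ge|y_j-y_l|/(L|F|)$. Therefore
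$$1\le2L\sum_{i:\pi(i)\ne\pi'(i)}\delta(x_i)\,r_i\,|\partial_i\tau|.\tag{9}$$

Multiply each term of (8) by the right side of (9) and take expectations. In the term for $i$, integrate $x_i$ first, along lines parallel to $y_j-y_l$. On each line use the area formula
$$\int\psi\,|\tau'|=\int dt\sum_{x:\tau(x)=t}\psi(x),$$
valid for locally Lipschitz $\tau$ and measurable $\psi\ge0$. The $n$ choices of $i$ cancel the density bound $C/n$. The expectation of the right side of (8) is thus at most
$$C\int_0^1dt\ \mathbb E\sum_{j\ne l}\int_{\text{lines}\,\parallel\,y_j-y_l}\ \sum_x\delta(x)\,r(x)\,d(\pi^j,\pi^l).\tag{10}$$

Here the expectation is over a study $\omega^-$ with $n-1$ treated units. The matching $\pi^j$ assigns an extra unit $x$ to $y_j$ and matches $\omega^--y_j$ optimally under $A_t$. For fixed $t$ it is almost surely unique. The inner sum runs over the points $x$ of the line at which $\pi^j$ and $\pi^l$ are both optimal and $r(x):=\max(|x-y_j|,|x-y_l|)<h^{-1/2}$. By (2), each line has at most one such point.

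Fix $t$ and a unit cube $Q$ with center $q$. Let $R_Q\ge1$ be the least integer such that, for every integer $r\ge R_Q$:

- $B(q,r)$ contains between $1$ and $r^{p+1}$ controls;
- each of these controls has chain radius at most $r$ in $\omega^-$.

Theorem 3.1, Chernoff's bound and a union bound give $P(R_Q>r)\le Ce^{-ar^{1/8}}$.

Every chain ends at an unused control, so $\omega^-$ has an unused control $y_f$ within $2R_Q$ of $q$. If $\pi^j$ is optimal at $x\in Q$, then
$$c_{A_t}(x,y_j)+K_j(\omega^-)\le c_{A_t}(x,y_f).$$
Since $K_j\ge0$, every point of $Q$ counted in (10) has $r(x)\le CR_Q$. At most $CR_Q^{2p+2}$ pairs $(j,l)$ can contribute. Their chains stay within $CR_Q$ of $q$, so $d(\pi^j,\pi^l)\le CR_Q^{p+2}$.

The lines of any one direction that meet $Q$ have bounded measure. The contribution of $Q$ at time $t$ is therefore at most
$$C\,\mathbb E R_Q^{3p+5}\,\max_Q\delta\le C\max_Q\delta.$$
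Summing over $Q$ and integrating over $t$ proves (a).

For part (b), write $H[z,z']=z'^THz'-z^THz$ for a symmetric matrix $H$.

LEMMA A.4. *There is $a_0\in(0,1)$ with the following property. Let $A\succeq I/L$ have trace one, let $H$ be symmetric with trace zero and norm one, and let $0<t\le1$. In any orthant, the pairs $(z,z')$ with*
$$|z|,|z'|\le1,\qquad0<A[z,z']<t,\qquad H[z,z']<-a_0$$
*have measure at least $a_0t$.*

PROOF. The matrix $H$ is not a multiple of $A$, so $z^THz/z^TAz$ is not constant on the open orthant. After rescaling, there is an interior point $(z,z')$ with $A[z,z']=0$ and $H[z,z']<0$. The gradient of $A[\cdot,\cdot]$ is nonzero there. The implicit function theorem gives the bound, with a constant valid for all nearby $(A,H)$. The set of admissible $(A,H)$ is compact. □

For every $x\in\Omega$, the unit ball of some orthant, translated to $x$, lies in $\Omega$. The lemma can therefore be used up to the boundary.

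**Part (b).** Suppose that $\delta(x)>0$. Apply Lemma A.4 to $A(x)$, with $H=(A'(x)-A(x))/\delta(x)$ and $t=a_0\delta(x)$. For a small constant $r$, consider the event that:

1. $(y_j,y_l)=(x+rz,x+rz')$, with $(z,z')$ in the set given by the lemma;
2. no other treated unit lies within $20b$ of $x$;
3. no other control lies within $\sqrt L\,r$ of $x$, and $x$ is regular.

The first condition has probability at least $a\delta(x)/n^2$. The second is independent of it and has probability at least $a$. Given both, the third has probability at least $1/2$ for small $r$, by Lemma A.2(a) and the conditional form of (4).

On this event, the nearest control to $x$ is $y_j$ under $A$ and $y_l$ under $A'$. By (R1), no other treated unit uses either control under either field. Thus $x$ receives its nearest control in both matchings, and $1\in\mathcal I$. The events are disjoint for different ordered pairs $(j,l)$. Summing over these pairs proves (b). □

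### A.5. *Informative Comparisons.*

A study *shows* a triple $(x,y,y')$ if its optimal matching pairs $x$ with $y$ and leaves the control $y'$ unused.

LEMMA A.5. *Let $R\subset\Omega$ be a cube of volume $M$, and let $0<t\le1$. Let $\mathcal G$ be a fixed measurable set of triples in $R\times\Omega^2$ with $|y-x|,|y'-x|\le1$ and $c(x,y)<c(x,y')$. Suppose that its section at every $x\in R$ has measure at least $t$. Then*
$$P(\text{no triple of }\mathcal G\text{ is shown})\le C(tM)^{-2}.$$

PROOF. We may assume that $M$ is large. Fix $o,o'\in R$ more than $50b$ apart, and put $B=B(o,10b)\cup B(o',10b)$. Let $\mathcal V$ be the set of studies that show no triple of $\mathcal G$, have no unit in $B$, and have prices for which no reach meets $B$.

Suppose that no triple is shown and that $o,o'$ are regular. Delete all pairs whose reach meets $B$, and all unused controls in $B$. The result lies in $\mathcal V$. At most $2k_0$ units are deleted, all within $12b$ of $o$ or $o'$. Summing over their labels and integrating over their positions gives
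$$P(\text{none shown};\ o,o'\text{ regular})\le C\sum_{0\le k,l\le2k_0}P_{n-k,\,m-l}(\mathcal V).$$

To a study in $\mathcal V$, add two triples of $\mathcal G$ whose treated units lie in $B(o,1)$ and $B(o',1)$. Give each new control price zero and each new treated unit price $c(x,y)\le1$. These prices satisfy (3), so the old matching together with the two new pairs is optimal. Exactly the two inserted triples of $\mathcal G$ are shown.

There are at least $an^6$ choices of labels for the inserted units. They give disjoint events, because these are the only units in $B$ and their roles are determined by their positions. Hence
$$at^2P_{n-k,\,m-l}(\mathcal V)\le P_{n-k+2,\,m-l+4}(\mathcal T_{o,o'}).$$
Here $\mathcal T_{o,o'}$ is the event that exactly two triples of $\mathcal G$ are shown, with treated units in $B(o,1)$ and $B(o',1)$.

For any study, the pairs $(o,o')$ for which $\mathcal T_{o,o'}$ holds have bounded measure. Integrating over $(o,o')$ gives
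$$aM^2\,P(\text{none shown; at least half of }R\text{ is regular})\le Ct^{-2}.$$
Lemma A.2(c) completes the proof. □

### A.6. *Proofs of Theorem 2.1(i) and Corollary 3.3.*

We return to the original units. For $s<\infty$, divide $\Omega$ into dyadic cubes $R$ of side $\ell\asymp n^{-1/(s+p)}$. Then $\ell^s\asymp(n\ell^p)^{-1}\asymp\epsilon_n$. For $s=\infty$, take $R=\Omega$ and $\ell=1$.

**Upper bound.** Put $g=\hat A-A$ and $\xi=\max_R|g|\le1$. On $R$, the field $g$ is within $C\epsilon_n$ of a polynomial of degree less than $s$, and it is constant if $s=\infty$. Equivalence of norms on polynomials gives
$$|g(x)-g(x')|\le C\epsilon_n+C\xi|x-x'|/\ell,\qquad x,x'\in R.$$

Suppose that $\xi\ge t\ge C_1\epsilon_n$, with $C_1$ large. Divide $R$ into a large fixed number of equal subcubes, and fix a fine finite net of the traceless symmetric matrices of norm one. On a subcube $R'$ containing a maximizer of $|g|$, we have $|g/\xi-H|\le a_0/4$ for some $H$ in the net.

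Consider the triples $(x,x+hz,x+hz')\in R'\times\Omega^2$ with $|z|,|z'|\le1$ and
$$0<A(x)[z,z']<a_0t/2,\qquad H[z,z']<-a_0.$$
Each satisfies
$$\hat A(x)[z,z']<a_0t/2-a_0\xi/2\le0.$$
By (1), the training study shows none of them. This set of triples depends only on $A,R',H,t$. Lemmas A.4 and A.5, with a union bound over the boundedly many $(R',H)$, give
$$P(\xi\ge t)\le C(tn\ell^p)^{-2}\le C(\epsilon_n/t)^2.$$
Integrating over $t$ yields $\mathbb E\max_R|\hat A-A|\le C\epsilon_n$.

Now condition on the training data and apply Theorem 3.2(a) to the new study. Since $N\ge n$, its cubes $Q$ refine the cubes $R$. Therefore
$$\mathbb E\sum_{i:\pi_{\hat A}(i)\ne\pi_A(i)}\Big(1+N^{1/p}|y_{\pi_{\hat A}(i)}-y_{\pi_A(i)}|\Big)\le CN\epsilon_n.\tag{11}$$
This proves the upper bound.

For Corollary 3.3, note that the treated outcomes cancel in the difference of the two estimates. By (11), the Lipschitz part contributes at most $C\epsilon_nN^{-1/p}$ in mean absolute value. The noise part involves at most two controls for each changed pair, so its second moment is at most $C\epsilon_n/N$.

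**Lower bound.** We use Assouad's hypercube argument. Let $H_0=\operatorname{diag}(1,-1,0,\dots,0)$. Let $\phi_R$ be a fixed nonzero smooth bump, rescaled to have support inside $R$. For $s=\infty$, take $\phi_\Omega=1$. For a small constant $\gamma>0$, the fields
$$A_\sigma=I/p+\gamma\epsilon_n\sum_R\sigma_R\phi_RH_0,\qquad\sigma_R\in\{0,1\},$$
all belong to $\mathcal A_s$.

Let $\sigma,\sigma'$ differ only at $R$. Use the same covariates and the same randomization under both. By Theorem 3.2(a), the training matchings differ with probability at most
$$C\gamma\epsilon_nn\ell^p+C/n\le1/2.$$
When they agree, the procedure returns the same matching of the new study. It then errs under $\sigma$ or $\sigma'$ at every unit on which the two experts disagree.

The new study is independent of the training study. By Theorem 3.2(b), the expected numbers of errors among treated units in $R$, under $\sigma$ and under $\sigma'$, thus sum to at least $aN\ell^p\epsilon_n$. Averaging over $\sigma$ and summing over the $\ell^{-p}$ cubes gives $\mathcal R_s(n,N)\ge a\epsilon_n$. □

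### A.7. *Proof of Theorem 2.1(ii).*

We use four standard facts (Villani, 2009, Chapters 5, 10, 11 and 14).

1. For a continuous cost on compact spaces, weak limits of optimal transport plans are optimal.
2. Suppose that $c$ is smooth on $\Omega^2$, $y\mapsto\nabla_xc(x,y)$ is injective, and the source has a density. Then every optimal plan is induced by a map $T$, and $\nabla\varphi(x)=\nabla_xc(x,T(x))$ almost everywhere for a semiconcave $\varphi$.
3. The gradient of a semiconcave function is almost everywhere differentiable, with symmetric derivative.
4. For the quadratic cost between two densities, $DT$ is invertible almost everywhere with respect to the source.

Let $V$ be an affine field of traceless symmetric matrices, and put $A_t=I/p+tV$. For small $t$, we have $A_t\in\mathcal A_s$ and fact 2 applies to $c_{A_t}$.

Consider minimizing $\int c_{A_t}\,d\Gamma$ over plans $\Gamma$ with first marginal $\mu$ and second marginal at most $\kappa\nu$. Adding a source point of mass $\kappa-1$ with zero cost makes this an ordinary transport problem. Every minimizer is optimal between its own marginals, so it is induced by a map. This also applies to the average of two minimizers. The map $T_t$ is therefore unique.

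By fact 1, the empirical law of the optimal pairs converges almost surely to the law of $(x,T_t(x))$ with $x\sim\mu$. These limits are supported on graphs. Hence the empirical law of $(x_i,y_{\pi_{A_0}(i)},y_{\pi_{A_t}(i)})$ converges to that of $(x,T_0(x),T_t(x))$. By the portmanteau theorem,
$$\liminf_{N\to\infty}\frac1N\#\{i:\pi_{A_0}(i)\ne\pi_{A_t}(i)\}\ge\mu(T_0\ne T_t)\quad\text{almost surely}.\tag{12}$$

Let $X=\{x:T_0(x)\ne x\}$. The restriction of $\mu$ to the complement of $X$ is dominated by both $\mu$ and $\kappa\nu$. Thus $\mu(X)\ge\int(\mu-\kappa\nu)_+$.

We next choose $V$ so that $T_t\ne T_0$ almost everywhere on $X$. The argument is an almost-everywhere form of the gradient condition of Peyré, Poon and Tron (2026). Put $f(x,y)=(x-y)^TV(x)(x-y)$. On $\{T_t=T_0\}$, the potentials of fact 2 satisfy
$$\nabla\varphi_t(x)-\nabla\varphi_0(x)=t\,\nabla_xf(x,T_0(x)).$$
Differentiate at density points of this set and use fact 3. For $t\ne0$, the matrix $M_V(x)DT_0(x)$ must be symmetric almost everywhere on $\{T_t=T_0\}$, where
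$$M_V(x)_{kl}=\partial_{x_k}\partial_{y_l}f(x,T_0(x))=-2V(x)_{kl}-2\big[(\partial_kV)(x-T_0(x))\big]_l.$$

Fix $x\in X$ at which $DT_0(x)$ is invertible. By fact 4, almost every $x\in X$ qualifies. Since $p\ge2$, a traceless symmetric matrix can send the nonzero vector $x-T_0(x)$ to any vector. So $M_V(x)$ ranges over all $p\times p$ matrices as $V$ varies. The fields $V$ that make $M_V(x)DT_0(x)$ symmetric therefore form a proper subspace of a finite-dimensional space.

By Fubini's theorem, some $V$ violates symmetry at almost every $x\in X$. For this $V$ and all small $t\ne0$,
$$\mu(T_0\ne T_t)\ge\int(\mu-\kappa\nu)_+.\tag{13}$$

Finally, fix $n$. The training optimum under $A_0$ is almost surely unique. The probability $\alpha_t$ that $A_0$ and $A_t$ give the same training matching therefore tends to one as $t\to0$. On that event, any procedure returns the same matching under both fields.

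The sum of its two risks is thus at least $\alpha_t$ times the expected proportion of pairs on which the two experts disagree in the new study. By (12), (13) and Fatou's lemma,
$$\liminf_{N\to\infty}\mathcal R_s(n,N)\ge\frac{\alpha_t}2\int(\mu-\kappa\nu)_+.$$
Letting $t\to0$ completes the proof. □
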